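# The Limits of Equilibrium Uniqueness in the Presence of Customer Loyalty and Differing Firm Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far equilibrium uniqueness extends when two firms with different costs price discriminate by loyalty in a covered market. Prior uniqueness results assume uniform or log-concave loyalty. We assume only that loyalty has no atoms, and show that the single stage game has at most one pure equilibrium. Where this equilibrium exists, own-cost pass-through lies in the sharp range $[0,2]$, and no mixed equilibrium is less profitable for either firm. The restriction to pure strategies, however, can never be dropped. With uncapped prices, a game that has any equilibrium has a continuum of them, with arbitrarily high profits. The construction extends to infinite horizon Markov equilibria at all discount factors. For uniform loyalty we classify the single stage equilibria: every profit level above the pure one is attained by exactly one equilibrium, an infinite ladder of prices. Arbitrarily high profits require unbounded prices, but multiplicity does not. In a non-uniform example, a high cost firm that sells nothing in the pure equilibrium survives by tossing a coin between two prices.

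**Keywords:** Customer loyalty, product cost asymmetry, equilibrium uniqueness, mixed strategies, Markov equilibrium.

## 1. Introduction

A common practice in studies of competitive pricing is to give customer preferences a convenient distribution, solve the first order conditions, and treat the solution as the market outcome (Caplin and Nalebuff, 1991; Shaffer and Zhang, 2000; Cabral, 2016). This involves two restrictions: preferences have a regular shape, and firms do not randomize. Neither is guaranteed in practice. A subscription service may have a few sharply distinct loyalty segments, and it can easily vary its offers from one customer to the next.

Tulabandhula, Ouksel and Nguyen (2021), henceforth TON, formulate a duopoly with differing costs and general loyalty functions. For linear loyalty with a uniform shock, they find a unique pure equilibrium in each of six parameter regions, including one in which the high cost firm is driven out. They remark that in many cases there are no other types of equilibria. They also assert uniqueness of the Markov equilibrium under a hazard rate condition.

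We determine which of the two restrictions single stage uniqueness needs. The restriction on the shape of preferences can be removed entirely. The restriction to pure strategies cannot be removed in any instance. We keep TON's two firms, covered market and uncapped prices, and assume that loyalty has no atoms. Our contributions are as follows:

- **Uniqueness without shape restrictions.** The single stage game has at most one pure equilibrium. Between any two cost levels at which it exists, a firm passes on between zero and twice its cost increase. Both bounds are sharp (Proposition 1).
- **A lower bound on all equilibria.** If the pure equilibrium exists, every equilibrium gives each firm at least its pure equilibrium profit (Proposition 2).
- **No upper bound.** If the single stage game has any equilibrium, every sufficiently large number is an equilibrium profit of a given firm. Market shares approach one half as this number grows, whatever the cost difference (Proposition 3). A similar continuum exists for forward looking firms (Proposition 4). These equilibria use unbounded prices.
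- **A classification.** For linear loyalty with a uniform shock, the equilibrium outcomes of each sub-market form a one-parameter family that starts at the pure outcome. This covers all six regions of TON and the textbook Hotelling price game (Proposition 5).
- **Survival with two prices.** For a bounded, non-uniform loyalty distribution, the high cost firm sells nothing in the unique pure equilibrium of its strong sub-market. In another equilibrium it mixes between two prices and makes a profit (Proposition 6).

To our knowledge, earlier uniqueness theorems for this game impose a shape condition such as log-concavity. The closest precedents for the continuum are Baye and Morgan (1999) and Kaplan and Wettstein (2000), who treat homogeneous products. Related work is discussed in Appendix A and the role of the assumptions in Appendix B. Proofs are in Appendix C.

## 2. Problem Setting: Competition, Loyalty, and Random Prices

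We begin with one period of interaction and then turn to the infinite horizon.

### 2.1. Single Stage Setting

*Firms with Costs:* Firms $A$ and $B$ have unit costs $c_A$ and $c_B$, and $\Delta=c_A-c_B$. Each posts one price in sub-market $\alpha$, whose customers are attached to $A$, and one in sub-market $\beta$, whose customers are attached to $B$.

*Customers with Loyalty:* A customer in $\alpha$ has loyalty level $g_\alpha(\xi)$, where $\xi$ is random. She buys from $A$ if $g_\alpha(\xi)\ge p_A-p_B$, and from $B$ otherwise. A customer in $\beta$ buys from $B$ if $g_\beta(\xi)\ge p_B-p_A$, and from $A$ otherwise.

**Assumption 1.** (i) Every customer buys one unit from one of the two firms, and both firms observe her sub-market. (ii) A firm may post any price at or above its cost. (iii) The distributions of $g_\alpha(\xi)$ and $g_\beta(\xi)$ have no atoms.

*Demand:* Profits add across sub-markets, so we study one at a time and normalize its size to one. Write $x=p_A-c_A$ and $y=p_B-c_B$ for the margins, and let
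$$Z^\alpha=g_\alpha(\xi)-\Delta,\qquad Z^\beta=-g_\beta(\xi)-\Delta .$$
With $Z$ the relevant variable, the sub-market is the game $\Gamma(Z)$ with actions $x,y\ge0$ and payoffs $x\Pr(Z>x-y)$ and $y\Pr(Z<x-y)$. Any covered duopoly with unit demand, quasi-linear utility and constant unit costs has this form.

Mixed strategies are random margins $X$ and $Y$, independent of each other and of $Z$. They induce the continuous demand functions
$$D_A(x)=\Pr(Y+Z>x),\qquad D_B(y)=\Pr(X-Z>y).$$

*Market Outcomes:* By an equilibrium we mean a Nash equilibrium with finite profits $\pi_A,\pi_B$. Equivalently,
$$xD_A(x)\le\pi_A\quad\text{and}\quad yD_B(y)\le\pi_B\qquad\text{for all }x,y\ge0,\tag{1}$$
with equality on the supports of $X$ and $Y$. The market shares are $\theta_A=\mathbb E D_A(X)$ and $\theta_B=1-\theta_A$. Firm $i$'s average margin per sale is $\pi_i/\theta_i$.

**Proposition 1.** *Under Assumption 1, each sub-market has at most one pure equilibrium. Suppose that $c_A$ rises by $\varepsilon\ge0$ and that a pure equilibrium exists before and after the change. Then:*

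*(i) $A$'s price rises by an amount in $[0,2\varepsilon]$, and $B$'s price changes by at most $\varepsilon$ in absolute value.*

*(ii) $A$'s profit does not rise, and $B$'s profit does not fall.*

*The constants in (i) cannot be improved. The same statements hold with the firms exchanged.*

An irregular loyalty distribution can therefore destroy the pure equilibrium, but it cannot create a second one or make pure equilibrium prices jump. The pure equilibrium also bounds every mixed one from below.

**Proposition 2.** *Under Assumption 1, suppose a sub-market has a pure equilibrium with margins $(x^*,y^*)$ and profits $(\pi_A^*,\pi_B^*)$. Then every equilibrium satisfies $\pi_A\ge\pi_A^*$ and $\pi_B\ge\pi_B^*$. If $\pi_A,\pi_B>0$, then also $\pi_A/\theta_A\ge x^*$ and $\pi_B/\theta_B\ge y^*$.*

To describe what lies above this bound, define
$$K=K(Z)=\sup_{z>0}\ z\max\{\Pr(Z>z),\Pr(Z<-z)\}.$$
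This is the most that either firm can earn against a rival who prices at cost. It is positive and at most $\mathbb E|Z|$.

**Proposition 3.** *Under Assumption 1, the following hold in each sub-market.*

*(i) Every equilibrium has $\max(\pi_A,\pi_B)\ge K$. In particular, there is no equilibrium if $K=\infty$.*

*(ii) Every equilibrium with bounded $X$ and $Y$ has $\max(\pi_A,\pi_B)<110K$.*

*(iii) If $K<\infty$, then for every $r\ge110K$ there is an equilibrium with $\pi_A=r$. As $r\to\infty$, these equilibria satisfy $\pi_B/r\to1$ and $\theta_A\to1/2$.*

Thus the game has either no equilibrium or a continuum of them. When the pure equilibrium exists, parts (i) and (ii) show that equilibria with bounded prices earn less than a universal multiple of $\max(\pi_A^*,\pi_B^*)$. We have not optimized the constant 110.

### 2.2. Infinite Horizon Setting

*Dynamics:* As in TON, a myopic customer draws a fresh $\xi$ each period. Her next state $\sigma\in\{\alpha,\beta\}$ records the firm she has just bought from. The firms have discount factors $\delta_A,\delta_B\in[0,1)$.

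*Firm's Objective:* A mixed Markov profile specifies margins $X^\sigma,Y^\sigma$ for each state. It is a Markov equilibrium if there are finite values with
$$\begin{aligned}V_A^\sigma&=\max_{x\ge0}\ \big(x+\delta_A(V_A^\alpha-V_A^\beta)\big)D_A^\sigma(x)+\delta_AV_A^\beta,\\ V_B^\sigma&=\max_{y\ge0}\ \big(y+\delta_B(V_B^\beta-V_B^\alpha)\big)D_B^\sigma(y)+\delta_BV_B^\alpha,\end{aligned}\tag{2}$$
and the maxima are attained throughout the supports of $X^\sigma$ and $Y^\sigma$.

**Proposition 4.** *Under Assumption 1, suppose $K=\max\{K(Z^\alpha),K(Z^\beta)\}<\infty$. For all $\delta_A,\delta_B\in[0,1)$ and every $r\ge10^6K$, there is a mixed Markov equilibrium with*
$$V_A^\alpha=V_A^\beta=\frac{r}{1-\delta_A},$$
*in which both firms always post margins of at least $0.8r$.*

The cost constraints are slack in these equilibria. Hence the uniqueness asserted in TON's Proposition 9, which concerns deterministic prices, does not extend to random prices at any discount factor.

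## 3. Linear Loyalty Model: Analysis and Insights

We now take $g_\sigma(\xi)=l_\sigma\xi+s_\sigma$ with $l_\sigma>0$ and $s_\sigma\ge0$.

### 3.1. Single Stage Setting with Uniform Loyalty

**Assumption 2.** The shock $\xi$ is uniform on $[0,1]$.

In sub-market $\sigma$, measure money in units of $l_\sigma$. Then $Z$ is uniform on $[\omega-1,\omega]$, where
$$\omega=1+\frac{s_\alpha-\Delta}{l_\alpha}\ \text{ in }\alpha,\qquad \omega=-\frac{s_\beta+\Delta}{l_\beta}\ \text{ in }\beta .$$
TON's six regions are combinations of the following three cases for the pure equilibrium.

| Case | $x^*$ | $y^*$ | $\pi_A^*$ |
|---|---|---|---|
| $\omega\le-1$ | $0$ | $-\omega$ | $0$ |
| $-1<\omega<2$ | $(1+\omega)/3$ | $(2-\omega)/3$ | $(1+\omega)^2/9$ |
| $\omega\ge2$ | $\omega-1$ | $0$ | $\omega-1$ |

An equilibrium *has the pure outcome* if it agrees with the pure equilibrium, except possibly for the offers of a firm that sells nothing.

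A *ladder* is a sequence of positive margins $(x_k,y_k)_{k\ge0}$ such that $q_k:=\omega+y_k-x_k\in(0,1)$ and
$$\frac{x_k-q_k}{x_k^2}=\frac{x_{k+1}+1-q_{k+1}}{x_{k+1}^2},\qquad \frac{y_k-(1-q_k)}{y_k^2}=\frac{y_{k+1}+q_{k+1}}{y_{k+1}^2}\tag{3}$$
for all $k$. The associated profits and strategies are
$$\pi_A=\frac{x_0^2}{x_0+1-q_0},\quad \pi_B=\frac{y_0^2}{y_0+q_0},\quad \Pr(X=x_k)=\frac{\pi_B}{y_k^2},\quad \Pr(Y=y_k)=\frac{\pi_A}{x_k^2}.\tag{4}$$

**Proposition 5.** *Under Assumptions 1 and 2, the following hold in each sub-market of the linear loyalty model.*

*(i) Every ladder defines an equilibrium through (4).*

*(ii) Every equilibrium either has the pure outcome or is a ladder with $\pi_A>\pi_A^*$.*

*(iii) For every $r>\pi_A^*$ there is exactly one equilibrium with $\pi_A=r$.*

#### 3.1.1. Discussion

On a ladder, the firm that draws the lower rung makes the sale. If both draw rung $k$, loyalty decides, and $A$ wins with probability $q_k$.

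The case $\omega=1/2$ is the symmetric Hotelling game, with pure margins $1/2$ and profits $1/4$. Here every $x_0>1/2$ starts a ladder with $y_k=x_k$ and $q_k=1/2$. For $x_0=1$, each firm earns $2/3$ by using the following strategy.

| Margin | $1$ | $1+\sqrt2$ | $\approx3.482$ | $\approx4.516$ | $\cdots$ |
|---|---|---|---|---|---|
| Probability | $2/3$ | $\approx0.114$ | $\approx0.055$ | $\approx0.033$ | $\cdots$ |

In TON's Region III, the high cost firm is driven out of both sub-markets in the pure equilibrium. Proposition 5 shows that every positive number is nevertheless an equilibrium profit of that firm in each sub-market.

### 3.2. Single Stage Setting with Non-Uniform Loyalty

Under Assumption 2, all equilibria with bounded prices have the pure outcome. This is not true of other distributions, even bounded ones.

**Proposition 6.** *Under Assumption 1, consider sub-market $\alpha$ with $g_\alpha(\xi)=\xi$, $\Delta=169.88$, and*
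$$\Pr(\xi>t)=\min\Big\{\frac1{1+t},\ 24-t\Big\}\qquad(0\le t\le24).$$

*(i) The unique pure equilibrium is $(x,y)=(0,145.88)$. Firm $A$ sells nothing, and profits are $(0,\,145.88)$.*

*(ii) There is also an equilibrium in which $y=170.88$ and $X$ equals $12$ or $16$ with probability $1/2$ each. Firm $A$'s share is $7/96$, and profits are $(1,\,158.42)$.*

#### 3.2.1. Discussion

By Proposition 1, no single price of $A$ can sustain positive sales in an equilibrium of this example. Randomizing makes $A$ more expensive to exclude. A moderate price cut by $B$ captures the most loyal customers only when $A$ draws its high price, and a cut that always captures them gives up too much margin. Both equilibria remain equilibria under any price cap above the posted prices.

### 3.3. Managerial Insights

1. If firms post deterministic prices in a single stage, the response to a cost shock can be bounded without estimating the loyalty distribution. A higher cost alone never raises a firm's profit.
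2. The pure equilibrium is a conservative profit forecast for both firms, whatever the shape of the loyalty distribution.
3. Whether a high cost firm is driven out can depend on which equilibrium is played, as well as on costs and loyalty.

## 4. Conclusion

In a covered single stage duopoly with atomless loyalty, a pure equilibrium is unique whenever it exists, and it is the least profitable equilibrium. With uncapped prices it is never the only equilibrium, and for uniform loyalty the other outcomes are exactly the price ladders. Two quantitative questions remain open: the best constant in Proposition 3(ii), and the largest share that bounded randomization can give a firm excluded in the pure equilibrium.

## Appendix Outline

1. Appendix A relates the results and methods to earlier work.
2. Appendix B examines the restrictions to two firms and to uncapped prices.
3. Appendix C contains the proofs.

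## Appendix A. Additional Literature Review

Caplin and Nalebuff (1991) and Anderson et al. (1997) obtain unique duopoly price equilibria under log-concavity. Their conditions also give existence, which Proposition 1 does not address. Weyl and Fabinger (2013) relate pass-through to demand curvature. The bounds of Proposition 1 need no curvature assumption.

Milgrom and Roberts (1990) bound all equilibria of a supermodular game with compact action sets by its extreme pure equilibria. Our game need not have increasing best responses, and its action sets are unbounded. Propositions 2 and 3 show that a lower bound on profits survives in this setting, while the upper bound fails.

The observation that a pure equilibrium confines the preference distribution between two hyperbolas is central to Armstrong and Zhou (2022), who use it to design consumer information. Our uniqueness proof combines one hyperbola from each of two different equilibria.

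Baye and Morgan (1999) and Kaplan and Wettstein (2000) construct profitable mixed equilibria for homogeneous products when monopoly profit is unbounded. There, demand is the tail of the rival's price distribution, so the indifference condition can be solved directly. With loyalty, that distribution is convolved with an arbitrary one, and we use an indirect construction.

Osborne and Pitchik (1987) study mixed equilibria of Hotelling's game with linear transport costs, where pure equilibria may not exist. Discrete mixed equilibria appear in capacity constrained Hotelling games (Boccard and Wauthy, 2000) and in Tullock contests (Ewerhart, 2015). Lemma 7 below adapts the interchangeability argument for strategically zero-sum games (Moulin and Vial, 1978).

## Appendix B. The Role of Assumption 1

*Two firms.* Proposition 1 fails with three firms, even with linear utilities and a uniform shock. The example is Salop's (1979) kinked demand, with a third firm as the outside good. Let costs be zero, let $v=6/5$, and let the gross utilities from $A$, $B$ and $C$ be $v-\xi$, $v-1+\xi$ and $0$. For any $t\in[2/5,3/5]$, consider the prices $(v-t,\ v-1+t,\ 0)$.

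Firm $C$ sells nothing at any positive price. Firm $A$'s demand at price $p$ is $\min\{v-p,(v-p+t)/2\}$, truncated to $[0,1]$. Before truncation its profit is concave. At $p=v-t$ the left derivative is $(3t-v)/2\ge0$ and the right derivative is $2t-v\le0$. The same holds for $B$ with $1-t$ in place of $t$, so all these profiles are pure equilibria.

*Uncapped prices.* The equilibria of Proposition 3(iii) need unbounded prices. Under a high cap they survive approximately, in the spirit of Baye and Morgan (2004). Fix one of them and condition both margins on being at most $M$. No deviation then earns $A$ more than $\pi_A$, because $B$'s margin has become stochastically smaller. Following the conditioned strategy earns at least
$$\pi_A\Pr(X\le M)-\mathbb E[X\mathbf 1_{X\le M}]\Pr(Y>M)=\pi_A-O(\log M/M),$$
by Lemma 3 below. The same holds for $B$.

## Appendix C. Proofs

We repeatedly use the following form of the Cauchy–Schwarz inequality. For $a,b\ge0$ and $T>0$,
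$$\inf_{0<u<T}\Big(\frac{a^2}{u}+\frac{b^2}{T-u}\Big)=\frac{(a+b)^2}{T}.\tag{5}$$
If $a,b>0$, the infimum is attained only where $a/u=b/(T-u)$.

By (1), every equilibrium has $X\ge\pi_A$ and $Y\ge\pi_B$ almost surely. If both profits are positive, then also
$$\theta_A=\pi_A\,\mathbb E[1/X],\qquad\theta_B=\pi_B\,\mathbb E[1/Y].\tag{6}$$
Every lemma below also holds with the firms exchanged.

### C.1. Proof of Proposition 1

**Lemma 1.** *Suppose an equilibrium has $\pi_A=0$, and let $w=-\operatorname{ess\,sup}Z$. Then $w>0$, firm $B$ sells to everyone at margin $w$, and $(0,w)$ is a pure equilibrium. If the given equilibrium is pure, it equals $(0,w)$.*

*Proof.* Since $D_A(x)=0$ for all $x>0$, we have $Y+Z\le0$ almost surely. By independence, $0\le Y\le w$. As $Z$ has no atoms, $-Z>w$ almost surely, so $D_B=1$ on $[0,w]$. Hence $Y=w$ and $\pi_B=w$.

For every $y\ge0$ we have $y\Pr(-Z>y)\le yD_B(y)\le w$. This shows that $(0,w)$ is an equilibrium. It also gives $w>0$, because the left side is positive for some $y$. If $X=x$ is deterministic, $B$ can sell to everyone at margin $w+x$, so $x=0$. ∎

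**Lemma 2.** *A pure equilibrium $(x,y)$ with profits $(a^2,b^2)$, where $a,b\ge0$, satisfies $a+b>0$, $x=a(a+b)$ and $y=b(a+b)$.*

*Proof.* Condition (1) says that
$$\Pr(Z>d)\le\frac{a^2}{y+d}\quad(d>-y),\qquad \Pr(Z<d)\le\frac{b^2}{x-d}\quad(d<x).\tag{7}$$
If $ab=0$, the claim follows from Lemma 1. Otherwise $x,y>0$. The two right sides of (7) sum to at least one on $(-y,x)$, with equality at $d=x-y$. By (5), $x+y=(a+b)^2$ and $a/x=b/y$. ∎

**Comparing two equilibria.** Let $(x,y)$ and $(x',y')$ be pure equilibria of $\Gamma(Z)$ and $\Gamma(Z-\varepsilon)$, with profits $(a^2,b^2)$ and $(a'^2,b'^2)$. For the second equilibrium, (7) becomes
$$\Pr(Z>d)\le\frac{a'^2}{y'-\varepsilon+d},\qquad\Pr(Z<d)\le\frac{b'^2}{x'+\varepsilon-d},$$
wherever the denominators are positive. Add $A$'s bound from one equilibrium to $B$'s bound from the other, and apply (5). This gives
$$(a+b')^2\ge x'+y+\varepsilon,\qquad(a'+b)^2\ge x+y'-\varepsilon,$$
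where an inequality is trivial if its right side is not positive.

Put $u=a-a'$ and $v=b'-b$. By Lemma 2, the two inequalities become
$$u(a+a'+b)+v(b+b'+a')\ \le\ \varepsilon\ \le\ u(a+a'+b')+v(b+b'+a).\tag{8}$$
The right side exceeds the left by $2uv$, so $uv\ge0$. Both coefficients on the right are positive. If $u$ or $v$ were negative, the right side would be negative, which is impossible. Thus $u,v\ge0$, which is (ii).

Lemma 2 also gives
$$x-x'=u(a+a'+b)-va',\qquad y'-y=v(b+b'+a')-ub .$$
By the left inequality in (8), each of the four products here lies in $[0,\varepsilon]$. Hence $|x'-x|\le\varepsilon$ and $|y'-y|\le\varepsilon$. Firm $A$'s price changes by $\varepsilon+x'-x$, so (i) follows. Taking $\varepsilon=0$ gives uniqueness.

**Sharpness.** In the uniform model with $\omega>2$ in sub-market $\alpha$, firm $A$ charges $c_B+s_\alpha$. Its pass-through is zero.

For the other constants, take $g_\alpha(\xi)=1/(1-\xi)$ with $\xi$ uniform on $[0,1)$. Loyalty then exceeds $\tau\ge1$ with probability $1/\tau$. For $\Delta\ge0$ let $t=(1+\sqrt{1+4\Delta})/2$, and consider $p_A=c_A+t$ and $p_B=c_A$.

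Firm $A$ earns $\min(x,1)$ from margin $x$, so $x=t$ is optimal. Since $\Delta+t=t^2$, firm $B$ earns $(t^2-\tau)(1-1/\tau)$ by undercutting $A$ by $\tau\ge1$, and nothing otherwise. This is maximized at $\tau=t$, so the prices form an equilibrium. Finally, $dp_B/dc_A=1$, and $dp_A/dc_A\to2$ as $\Delta\downarrow0$. ∎

### C.2. Proof of Proposition 2

If some profit is zero, Lemma 1 and Proposition 1 show that the profits are the pure ones. So let $\pi_A,\pi_B>0$. By (6), the average margins are the harmonic means $m_A=1/\mathbb E[1/X]$ and $m_B=1/\mathbb E[1/Y]$, and
$$\frac{\pi_A}{m_A}+\frac{\pi_B}{m_B}=1.\tag{9}$$

Write $(\pi_A^*,\pi_B^*)=(a^2,b^2)$. If $a=0$, then by Lemma 1 firm $B$ can sell to everyone at margin $y^*=b^2$ against any strategy. Thus $m_B\ge\pi_B\ge y^*$, and the claims for $A$ are trivial. The case $b=0$ is symmetric.

Now let $a,b>0$. Rescale money so that $a+b=1$. By Lemma 2, $(x^*,y^*)=(a,b)$.

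For $0\le x\le a$, (7) gives $D_A(x)\ge1-b^2\,\mathbb E[1/(a-x+Y)]$. The map $z\mapsto z/(1+(a-x)z)$ is concave on $[0,\infty)$. Applying Jensen's inequality to $z=1/Y$, and arguing likewise for $B$, we get
$$\pi_A\ge x\Big(1-\frac{b^2}{a-x+m_B}\Big),\qquad\pi_B\ge y\Big(1-\frac{a^2}{b-y+m_A}\Big)\tag{10}$$
for $x\in[0,a]$ and $y\in[0,b]$.

Suppose that $m_B<b$, and let $R=\sqrt{a+m_B}<1$. Then
$$\sqrt{\pi_A}\ge\sqrt{a+m_B}-b.\tag{11}$$
This is trivial if $R\le b$. Otherwise it follows from (10) with $x=R(R-b)\in[0,a]$. We now reach a contradiction in each of two cases.

*Case 1: $m_A<a$.* By symmetry with (11), $\sqrt{\pi_B}\ge\sqrt{b+m_A}-a$. Then (5) and (9) give
$$\sqrt{m_A+m_B}\ \ge\ \sqrt{\pi_A}+\sqrt{\pi_B}\ \ge\ \sqrt{a+m_B}+\sqrt{b+m_A}-\sqrt{a+b}.$$
The numbers $a+m_B$ and $b+m_A$ lie strictly between $m_A+m_B$ and $a+b$, and the two pairs have the same sum. The display therefore contradicts strict concavity of the square root.

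*Case 2: $m_A\ge a$.* Using (10) with $y=b$ in (9),
$$1\ \ge\ \frac{\pi_A}{m_A}+\frac b{m_B}\Big(1-\frac{a^2}{m_A}\Big)=\Big(1-\frac a{m_A}\Big)\frac b{m_B}+\frac a{m_A}\Big(\frac{\pi_A}a+\frac{b^2}{m_B}\Big).$$
The right side is a convex combination of $b/m_B>1$ and $Q=\pi_A/a+b^2/m_B$. It suffices to show that $Q>1$. If $\pi_A\ge a^2$, then $Q>a+b=1$. If $\pi_A<a^2$, then $\sqrt{\pi_A}/a\ne b/m_B$, so (5) and (11) give
$$Q>\frac{(\sqrt{\pi_A}+b)^2}{a+m_B}\ge1 .$$

Hence $m_B\ge b$, and by symmetry $m_A\ge a$. Taking $x=a$ and $y=b$ in (10) now gives $\pi_A\ge a^2$ and $\pi_B\ge b^2$. ∎

### C.3. Proof of Proposition 3

Part (i) follows from $D_A(x)\ge\Pr(Z>x)$ and $D_B(y)\ge\Pr(Z<-y)$. From now on $K<\infty$. A *capped game* is $\Gamma(Z)$ with both margins restricted to $[0,M]$, where $0<M<\infty$.

**Lemma 3.** *Let $Y$ take values in $[0,\infty]$ and let $M\le\infty$. Suppose $x\Pr(Y+Z>x)\le\pi$ for $0<x<M$. Then*
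$$\Pr(Y>t)\le\frac{(\sqrt\pi+\sqrt K)^2}{t}\qquad(0<t<M).$$
*In particular, if $Y\ge c$ almost surely and $c\le M$, then $c\le(\sqrt\pi+\sqrt K)^2$.*

*Proof.* For $0<x<t$,
$$\Pr(Y>t)\le\Pr(Y+Z>x)+\Pr(Z<x-t)\le\frac\pi x+\frac K{t-x}.$$
Apply (5). For the last claim, let $t\uparrow c$. ∎

Since $X\ge\pi_A$ and $Y\ge\pi_B$, every equilibrium of $\Gamma(Z)$ or of a capped game satisfies
$$|\sqrt{\pi_A}-\sqrt{\pi_B}|\le\sqrt K.\tag{12}$$

**Lemma 4.** *In every equilibrium of a capped game, both profits are below $110K$.*

*Proof.* By (12) and $(\sqrt{90}+1)^2<110$, it suffices to show that $\min(\pi_A,\pi_B)<90K$. Suppose not. Let $P$ be the largest point in the union of the two supports, and say it belongs to the support of $X$.

Put $\ell=P/15$ and $\eta=K/\ell$. Each of $\Pr(Z>\ell)$ and $\Pr(Z<-\ell)$ is at most $\eta$. Moreover $\eta\le\pi_i/(6P)\le1/6$ for both firms $i$.

We have $\pi_A/P=D_A(P)\le\Pr(Y>P-\ell)+\eta$. So the support of $Y$ contains some $y>P-\ell$, and
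$$\pi_B/P\le D_B(y)\le\Pr(X>P-2\ell)+\eta .$$
With $I=(P-2\ell,P]$, it follows that
$$\Pr(Y\in I)\ge\frac{5\pi_A}{6P},\qquad\Pr(X\in I)\ge\frac{5\pi_B}{6P}.$$

Conditional on both margins lying in $I$, some firm loses the sale with probability at least $1/2$. The last display is symmetric, so we may call this firm $A$. Let $X'$ have the law of $X$ given $X\in I$. Then $\mathbb E D_A(X')\ge\pi_A/P$.

Let $A$ deviate to the margin $P-3\ell=4P/5$. This makes every sale that $X'$ makes. It also wins whenever $Y\in I$ and $Z>-\ell$. Therefore
$$D_A(4P/5)\ \ge\ \frac{\pi_A}P+\Pr(Y\in I)\Big(\frac12-\eta\Big)\ \ge\ \frac{23}{18}\cdot\frac{\pi_A}P .$$
The deviation earns at least $\frac{46}{45}\pi_A>\pi_A$, a contradiction. ∎

An equilibrium with bounded margins is an equilibrium of some capped game, so Lemma 4 proves part (ii). For part (iii) we need to pass to limits. We note that
$$K(Z-e)\le K(Z)+|e|\qquad(e\in\mathbb R),\tag{13}$$
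because $z\Pr(\pm Z>z-|e|)\le|e|+K(Z)$ for all $z>0$.

**Lemma 5.** *Let $e_n\to e$ and $M_n\to\infty$, allowing $M_n=\infty$. Let $X_n,Y_n$ take values in $[0,M_n]\cup\{\infty\}$. Suppose they satisfy (1) for $Z-e_n$ at all finite margins up to $M_n$, with equality at all finite support points. Suppose also that the corresponding numbers $\pi_A^n,\pi_B^n$ converge to finite limits. Then $\Gamma(Z-e)$ has an equilibrium whose profits are these limits.*

*Proof.* Pass to a subsequence along which the laws converge weakly on the compact space $[0,\infty]$. By Lemma 3 and (13), there is a constant $C$ with $\Pr(X_n>t)\le C/t$ and $\Pr(Y_n>t)\le C/t$ for $0<t<M_n$. Hence the limits $X$ and $Y$ are finite almost surely.

The demand functions are monotone and converge pointwise to the continuous demand functions of $(X,Y)$ in $\Gamma(Z-e)$. The convergence is therefore locally uniform. Every finite support point of a weak limit is a limit of support points. Both the inequalities and the equalities in (1) thus pass to the limit. ∎

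**Lemma 6.** *Suppose $r$ is strictly larger than $A$'s profit in every equilibrium of every capped game. Then $\Gamma(Z)$ has an equilibrium with $\pi_A=r$.*

*Proof.* In the game capped at $M$, give $A$ an additional isolated action $\infty$. This action pays $A$ the amount $r$ and leaves the customer to $B$. A game with finitely many players, compact metric action sets and continuous payoffs has a mixed equilibrium (Glicksberg, 1952). Take one.

Firm $A$'s payoff is at least $r$. If the action $\infty$ had probability zero, we would have an equilibrium of the capped game that contradicts the hypothesis. So this action is used, and $A$'s payoff is exactly $r$.

Since $Y\ge\pi_B$, Lemma 3 gives $\pi_B\le(\sqrt r+\sqrt K)^2$ for every $M$. Choose $M_n\to\infty$ along which $\pi_B$ converges, and apply Lemma 5 with $e_n=0$. ∎

Lemmas 4 and 6 give the existence claim in (iii), and (12) gives $\pi_B/r\to1$.

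For the shares, Lemma 3 gives $\Pr(1/X<z)\le Cz$ for all $z>0$, with $C=(\sqrt{\pi_B}+\sqrt K)^2$. Hence $\mathbb E[1/X]\ge1/(2C)$. By (6) and symmetry,
$$\theta_A\ge\frac{\pi_A}{2(\sqrt{\pi_B}+\sqrt K)^2},\qquad\theta_B\ge\frac{\pi_B}{2(\sqrt{\pi_A}+\sqrt K)^2}.$$
Both bounds tend to $1/2$, and the shares sum to one. ∎

### C.4. Proof of Proposition 4

**Lemma 7.** *Let $(X,Y)$ and $(X',Y')$ be equilibria of $\Gamma(Z)$ with all four profits positive and $\pi_A=\pi_A'$. Then $(X',Y)$ and $(X,Y')$ are also equilibria.*

*Proof.* Let $X'$ play against $Y$. By (1), $A$'s share is at most $\pi_A\mathbb E[1/X']$ and $B$'s share is at most $\pi_B'\mathbb E[1/Y]$. Using (6) for the primed equilibrium,
$$1\ \le\ \pi_A\mathbb E[1/X']+\pi_B'\mathbb E[1/Y]\ =\ 1+\pi_B'\big(\mathbb E[1/Y]-\mathbb E[1/Y']\big).$$
So $\mathbb E[1/Y]\ge\mathbb E[1/Y']$. Exchanging the two equilibria gives the reverse inequality.

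Both share bounds are therefore equalities. This means that $X'$ is almost surely a best response to $Y$, and $Y$ to $X'$. The pair $(X,Y')$ is treated in the same way. ∎

Let $\bar e=5\sqrt{rK}\le r/200$. For $|e|\le\bar e$, (13) gives $K(Z^\sigma-e)\le r/110$. Let $\Pi^\sigma(e)$ be the set of $B$'s profits in equilibria of $\Gamma(Z^\sigma-e)$ with $\pi_A=r$.

This set is nonempty by Proposition 3. By (12), its elements are at least $(1-110^{-1/2})^2r>0.81r$. Its graph is closed by Lemma 5. It is also convex: by Lemma 7, any mixture of $X$ and $X'$ forms an equilibrium with $Y$, and gives $B$ the same mixture of $\pi_B$ and $\pi_B'$.

Take such an equilibrium $(X,\widetilde Y)$ and put $Y=\widetilde Y-e$. Then $Y\ge\pi_B-e\ge0.8r$ and $X+e\ge r+e>0$. Condition (1) reads
$$x\Pr(Y+Z^\sigma>x)\le r,\qquad \tilde y\Pr(X+e-Z^\sigma>\tilde y)\le\pi_B.\tag{14}$$
Apply Lemma 3 with $Z^\sigma$, first to $Y$ and then to $X+e$. This gives
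$$(\sqrt{r+e}-\sqrt K)^2\ \le\ \pi_B\ \le\ e+(\sqrt r+\sqrt K)^2 .$$
This interval is the same in both states. Its length is $2\sqrt{rK}+2\sqrt{(r+e)K}\le\bar e$.

The correspondence $e\mapsto\delta_B\big(\Pi^\beta(e)-\Pi^\alpha(e)\big)$ therefore maps $[-\bar e,\bar e]$ into itself. It has nonempty convex values and a closed graph. By Kakutani's theorem, there are $e$ and $\pi_B^\sigma\in\Pi^\sigma(e)$ with $e=\delta_B(\pi_B^\beta-\pi_B^\alpha)$.

In state $\sigma$, let the firms use the corresponding margins $X$ and $Y=\widetilde Y-e$. Set
$$V_A^\sigma=\frac r{1-\delta_A},\qquad V_B^\sigma=\pi_B^\sigma+\frac{\delta_B\pi_B^\alpha}{1-\delta_B}.$$
Then $V_A^\alpha-V_A^\beta=0$ and $\delta_B(V_B^\beta-V_B^\alpha)=e$. Equations (2) follow from (14) with $\tilde y=y+e$, since (14) holds with equality on the supports and holds trivially for $\tilde y<0$. ∎

### C.5. Proof of Proposition 5

Write $\langle z\rangle=\min\{1,\max\{0,z\}\}$. Then
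$$D_A(x)=\mathbb E\langle\omega+Y-x\rangle,\qquad D_B(y)=\mathbb E\langle1-\omega+X-y\rangle .$$
Exchanging the firms replaces $\omega$ by $1-\omega$ and $q_k$ by $1-q_k$.

**Step 1: Ladders are equilibria.** By (3),
$$\frac1{x_k+q_k}>\frac{x_k-q_k}{x_k^2}>\frac1{x_{k+1}}.$$
Thus $x_{k+1}>x_k+q_k$, and likewise $y_{k+1}>y_k+1-q_k$. The sum $x_k+y_k$ grows by more than one at each step, while $x_k-y_k$ stays bounded. So both sequences tend to infinity.

Let $T_k=(x_k+1-q_k)/x_k^2$. Then $T_k-T_{k+1}=1/x_k^2$, $T_k\to0$ and $\pi_AT_0=1$. Hence $B$'s probabilities in (4) sum to one, and $\Pr(Y>y_k)=\pi_A(x_k-q_k)/x_k^2$.

Take $x\in[x_{k-1}+q_{k-1},\,x_k+q_k]$, with left endpoint $0$ when $k=0$. This margin never wins against $y_j$ for $j<k$. Therefore
$$D_A(x)\le\frac{\pi_A}{x_k^2}(x_k+q_k-x)+\frac{\pi_A}{x_k^2}(x_k-q_k)=\frac{\pi_A(2x_k-x)}{x_k^2}.$$
Equality holds at $x=x_k$, because $\omega+y_{k+1}-x_k>1$. So $xD_A(x)\le\pi_A$ for all $x$, with equality exactly at the points $x_k$. The same argument applies to $B$.

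This proves (i). It also shows that each firm's best responses are exactly its support points.

**Step 2: A non-pure equilibrium with positive profits is a ladder.** Take any equilibrium with $\pi_A,\pi_B>0$. Let $x_0,y_0>0$ be the lowest support points, and put $q_0=\omega+y_0-x_0$. If $q_0>1$, then $D_A=1$ near $x_0$, so $x_0$ is not optimal. Hence $q_0\le1$, and by symmetry $q_0\ge0$.

On $[0,x_0+q_0]$, the function $D_A(x)=\mathbb E\min\{1,\omega+Y-x\}$ is concave. It lies below the strictly convex function $\pi_A/x$, so the two touch at most once. Thus $x_0$ is $A$'s only best response in $[0,x_0+q_0]$. Likewise $y_0$ is $B$'s only best response in $[0,y_0+1-q_0]$.

Let $\lambda=\Pr(Y>y_0)$ and $\kappa=\Pr(X>x_0)$. If $q_0<1$, the rest of $B$'s support is a closed subset of $\mathbb R$ contained in $(y_0+1-q_0,\infty)$. For $x$ near $x_0$ we then have
$$D_A(x)=(1-\lambda)\langle q_0+x_0-x\rangle+\lambda .$$
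If $q_0=0$, this is a positive constant just to the right of $x_0$, which contradicts optimality. So $q_0>0$, and by symmetry $q_0<1$.

Now $D_A$ is linear near $x_0$ and tangent there to $\pi_A/x$. Matching slopes and values, and doing the same for $B$, gives
$$1-\lambda=\frac{\pi_A}{x_0^2},\quad\lambda=\frac{\pi_A(x_0-q_0)}{x_0^2},\quad1-\kappa=\frac{\pi_B}{y_0^2},\quad\kappa=\frac{\pi_B(y_0-1+q_0)}{y_0^2}.\tag{15}$$
Adding these in pairs gives the profit formulas in (4).

If $\lambda=0$, any higher support point of $A$ would sell nothing, so $\kappa=0$. The converse is symmetric. In this case the equilibrium is pure and best responses are unique. By (15), its total profit is $q_0^2+(1-q_0)^2<1$.

Otherwise $\lambda,\kappa>0$. Condition the strategies on $X>x_0$ and $Y>y_0$, and let $D_A^+$ be $A$'s new demand. Then $D_A\ge\lambda D_A^+$, with equality for $x\ge x_0+q_0$, and similarly for $B$. So the conditioned strategies again form an equilibrium, with profits
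$$\frac{\pi_A}\lambda=\frac{x_0^2}{x_0-q_0}\ge4q_0,\qquad\frac{\pi_B}\kappa=\frac{y_0^2}{y_0-1+q_0}\ge4(1-q_0).$$
These sum to at least four, so the new equilibrium is not pure.

We can therefore repeat the argument indefinitely, obtaining successive support points $(x_k,y_k)$. Equating the two expressions for the profits of each conditioned equilibrium gives (3). Applying (15) at each stage gives the probabilities in (4). By Step 1 these probabilities sum to one, so the equilibrium is a ladder.

**Step 3: Uniqueness and part (ii).** Consider two equilibria with positive profits and the same $\pi_A$. By Steps 1 and 2, best responses coincide with support points in each of them. Lemma 7 then shows that they have the same supports. The supports determine a pure equilibrium or a ladder, so the two equilibria coincide.

By Lemma 1 and Proposition 1, an equilibrium in which some profit is zero has the pure outcome. Thus at most one equilibrium has a given profit $r>\pi_A^*$.

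For (ii), it remains to show that every ladder has $\pi_A>\pi_A^*$.

- If $\omega\le-1$, this holds because $\pi_A^*=0$.
- If $-1<\omega<2$, Proposition 2 gives $\pi_A\ge\pi_A^*$. Equality is excluded by the uniqueness just proved.
- If $\omega\ge2$, firm $A$ can sell to everyone at margin $\omega-1+y_0>\pi_A^*$.

**Step 4: Existence.** By Lemma 6, it suffices to show that every equilibrium of a capped game has $\pi_A\le\pi_A^*$. This is trivial if $\pi_A=0$. If $\pi_B=0$, then $X\le\omega-1$ almost surely, so $\pi_A\le\omega-1\le\pi_A^*$.

Let both profits be positive, and let $\bar x,\bar y$ be the highest support points. In the uncapped game, best responses to deterministic margins are given by
$$R_A(y)=\max\Big\{0,\frac{\omega+y}2,\omega+y-1\Big\},\qquad R_B(x)=\max\Big\{0,\frac{1-\omega+x}2,x-\omega\Big\}.$$
Both maps are nondecreasing and 1-Lipschitz. Against $y$, firm $A$'s profit decreases strictly to the right of $R_A(y)$ until it reaches zero. If $\bar x>R_A(\bar y)$, lowering $\bar x$ to $R_A(\bar y)$ would therefore be a strict improvement. So $\bar x\le R_A(\bar y)$, and similarly $\bar y\le R_B(\bar x)$.

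The function $y-R_B(R_A(y))$ is nondecreasing and is at most zero at $\bar y$. It vanishes at $y^*$, and by Proposition 1 nowhere else. Hence $\bar y\le y^*$, which gives
$$\pi_A\le\max_{x\ge0}\ x\langle\omega+y^*-x\rangle=\pi_A^* .$$
This completes the proof of (iii). ∎

### C.6. Proof of Proposition 6

Let $S(t)=\Pr(\xi>t)$. Then $S(t)=1$ for $t\le0$, $S(t)=1/(1+t)$ on $[0,23.9]$, and $S(t)=0$ for $t\ge24$. Firm $A$ sells with probability $S(\Delta+x-y)$.

**The pure equilibrium.** Against $y=145.88$, firm $A$ sells nothing at any margin.

Against $x=0$, write $B$'s margin as $\Delta-t$. It earns nothing for $t\le0$, and at most $145.88$ for $t\ge24$. For $t\in[0,24]$ it earns the larger of
$$(\Delta-t)\frac t{1+t}\qquad\text{and}\qquad(\Delta-t)(t-23).$$
The first expression equals $171.88-(1+t)-170.88/(1+t)$, which is at most $171.88-2\sqrt{170.88}<145.88$. The second is increasing on $[0,24]$ and equals $145.88$ at $t=24$. So $(0,145.88)$ is an equilibrium. It is the only pure one by Proposition 1.

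**The mixed equilibrium.**

*Deviation by Firm $A$:* Against $y=170.88$, margin $x$ earns $xS(x-1)\le1$, with equality at $x=12$ and $x=16$. Firm $A$'s share is $\frac12(\frac1{12}+\frac1{16})=\frac7{96}$.

*Deviation by Firm $B$:* Margin $170.88-\tau$ earns
$$W(\tau)=(170.88-\tau)\Big(1-\tfrac12S(11+\tau)-\tfrac12S(15+\tau)\Big),$$
and $W(0)=170.88\cdot\frac{89}{96}=158.42$. There are four ranges to check.

- For $\tau\le-11$, demand is at most $1/2$, and it is zero for $\tau\le-15$. So $W(\tau)<93$.
- For $-11\le\tau\le8.9$, demand equals $1-\frac1{2(12+\tau)}-\frac1{2(16+\tau)}$. Thus $W$ is a product of two positive concave functions and is log-concave. Since $W'(0)=-\frac{89}{96}+170.88\cdot\frac{25}{4608}=0$, the maximum on this range is at $\tau=0$.
- For $8.9\le\tau\le12.9$, dropping the term $S(15+\tau)$ gives $W(\tau)\le171.38-\tau-\frac{91.44}{12+\tau}$. This bound is decreasing on the range and is below $158.11$ at $\tau=8.9$.
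- For $\tau\ge12.9$, the margin itself is at most $157.98$.

Neither firm has a profitable deviation. ∎
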